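# Multiparametric optimization: on the number of branches of stable singularities in combinatorial partition codes

Claude

*Autonomous unpublished manuscript*

We study differentiable optimization problems with $n$ state variables, $p$ parameters and an arbitrary finite number of inequality constraints. The Karush–Kuhn–Tucker points satisfying the Mangasarian–Fromovitz constraint qualification are grouped into classes by their combinatorial partition code. These classes are known to have stable singularities. We ask how many branches can meet at such a singularity and, more generally, how large its local homology can be. For $n\ge4$ and $p\ge2$ the answer is $\min\{n,p\}^{\Theta(p)}$. For fixed $n\ge 4$ the growth in $p$ is exponential, with a base of order $n$. For fixed $p$, the classes of generic smooth problems have only finitely many local topological types. The upper bound rests on transversal slices consisting of matrices of low rank. The superexponential lower bound comes from real fibres of the Wronski map.

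**Keywords:** Parametric optimization, partition code, singularity, Wronski map

## 1. Introduction

Let $f,g_1,\dots,g_m\in C^2(\mathbb R^n\times\mathbb R^p)$ be the data of the problem

$$\mathcal P(y):\qquad \min\{\,f(x,y)\mid g_i(x,y)\ge0,\ i=1,\dots,m\,\},\qquad y\in\mathbb R^p .$$

At a feasible pair $z=(x,y)$, let $\mathcal G_0(z)$ be the set of indices with $g_i(z)=0$. We write $\Sigma$ for the set of feasible pairs satisfying the following two conditions.

**KKT** $\ D_xf=\sum_{i\in\mathcal G_0(z)}\mu_iD_xg_i$ for some multiplier $\mu\ge0$.

**MFCQ** $\ $There is a $\xi\in\mathbb R^n$ with $D_xg_i\,\xi>0$ for all $i\in\mathcal G_0(z)$.

The multipliers at $z\in\Sigma$ form a compact polytope, the Lagrange polytope (cf. Gauvin 1977). Let $\mathcal J(z)$ be the family of the supports of its vertices. These are the minimal supports of multipliers. Equivalently, they are the sets $I\subset\mathcal G_0(z)$ such that the $D_xg_i$, $i\in I$, are linearly independent and $D_xf$ is a combination of them with positive coefficients. The pair $(\mathcal G_0,\mathcal J)$ is the *partition code* of Günzel, Hirabayashi and Jongen 1994. Its level sets in $\Sigma$ will be called *classes*.

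Those authors showed that classes need not be manifolds. For $n=4$ and $p=74$ they found an open set of data for which some class looks locally like two crossing lines. Mnëv's universality theorem suggests that arbitrarily complicated singularities occur for $n=4$ once $p$ is large enough. We ask how complicated a stable singularity can be for a *given* number of parameters, and whether the state dimension matters for this.

**DEFINITION 1.1** *The branching number of a space $Y$ at $z\in Y$ is*
$$\beta(Y,z):=1+\sum_i\dim H_i(Y,Y\setminus\{z\};\mathbb Q).$$
*We call $z$ a $D$-fold point of $Y\subset\mathbb R^{n+p}$ if, near $z$, the set $Y$ is a union of $D$ arcs of class $C^1$ passing through $z$, any two of which meet only in $z$.*

Topologies on spaces of data are the strong (Whitney) topologies, cf. Hirsch 1976.

**DEFINITION 1.2** *A property occurs stably in dimensions $(n,p)$ if, for some $m$, it holds for all data in a nonempty $C^2$-open set. Let $B(n,p)$ be the supremum of all $\beta_0$ such that the property "some class has a point with branching number at least $\beta_0$" occurs stably.*

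**EXAMPLE 1.1** *A manifold has $\beta=2$ everywhere. The unconstrained problem with $f=\|x\|^2$ therefore shows $B(n,p)\ge2$. At a $D$-fold point, $\beta=2D$ is the number of half-branches. Thus the example mentioned above gives $B(4,74)\ge4$.*

**THEOREM 1.1** *There are absolute constants $\varepsilon>0$ and $K\ge1$ such that for all $n\ge4$ and $p\ge1$*
$$\min\{n,p\}^{\varepsilon p}\ \le\ B(n,p)\ \le\ \Big(2\min\big\{n,\lceil\sqrt{2p}\,\rceil\big\}\Big)^p .$$
*For $n\ge10$ we also have*
$$B(n,p)\ \ge\ \Big(\frac{n-3}{7}\Big)^{p-Kn^6}.$$

So $\log B(n,p)$ has the exact order $p\log\min\{n,p\}$ for $n\ge4$, $p\ge2$. For fixed $n\ge10$ and $p\to\infty$, all accumulation points of $B(n,p)^{1/p}$ lie between $(n-3)/7$ and $2n$. The choice $n=\lfloor(p/\log p)^{1/6}\rfloor$ in the last estimate gives the left half of
$$p^{(1/6-o(1))p}\ \le\ \max_{n\ge4} B(n,p)\ \le\ p^{(1/2+o(1))p}.$$

Theorem 1.1 is derived from two more precise statements.

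**THEOREM 1.2** *Let $n\ge2$, $p\ge1$, $m\ge 0$, and put $\delta:=\min\{n,\lceil\sqrt{2p}\,\rceil\}$. For a residual set of $C^\infty$ data, every class is at each of its points locally homeomorphic with a product $Z\times\mathbb R^j$. Here $Z\subset\mathbb R^c$ is defined by polynomial equations of degree at most $\delta$, and $c+j\le p$. For these data all branching numbers are at most $(2\delta)^p$. For fixed $p$, only finitely many local topological types occur in this way as $n$ and $m$ vary.*

Put
$$D_k:=(k^2)!\Big/\prod_{i,j=1}^k(i+j-1),$$
so that $D_2=2$, $D_3=42$, $D_4=24024$.

**THEOREM 1.3** *There is an absolute constant $K\ge1$ with the following properties for all integers $M\ge1$ and $k\ge2$.*

*(i) If $n\ge4$ and $p\ge KM$, a class with a $2^M$-fold point occurs stably.*

*(ii) If $n\ge2k+2$ and $p\ge(k^2+k+1)M+Kk^6$, a class with a $D_k^M$-fold point occurs stably.*

The universality theorem (Mnëv 1988) and its refinements (Richter-Gebert 1995, Günzel 1996, Lee and Vakil 2012) encode arithmetic in planar configurations by von Staudt constructions. Cartwright 2015 counts the points needed. Part (i) is an application of this known technique, and our planar lemmas are variants of it. For particular singular realization spaces see Rastanawi, Sinn and Ziegler 2020 and Corey and Luber 2023. We know of no earlier determination of the growth of $B$.

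Planar configurations correspond to $n=4$, where $B(4,p)\le8^p$. Hence the most branched singularities that we construct with $p$ parameters would need on the order of $p\log p$ parameters, at least, in four variables. This obstruction resembles the degree bound of Strassen 1973 for arithmetic circuits. To pass it we use the theorem of Mukhin, Tarasov and Varchenko 2009a,b, formerly the Shapiro conjecture. For comparison, in the space of all polynomial systems with $p$ equations and $p$ unknowns, the multiplicities occurring in codimension $p$ are only $\exp(O(\sqrt p))$ (Pukhlikov 2012).

Section 2 describes the classes in jet-space and passes from vector configurations to stable examples. Section 3 proves Theorem 1.2. Section 4 proves Theorems 1.3 and 1.1.

## 2. Classes in jet-space

Consider the reduced jet extension
$$j^1:=(g_1,\dots,g_m;\ D_xf,D_xg_1,\dots,D_xg_m).$$
We denote the variables of its target space by $(b,w)=(b_1,\dots,b_m;w_0,\dots,w_m)$. Feasibility, KKT and MFCQ are conditions on $(b,w)$. They define a set $\mathbf K$ with $\Sigma=(j^1)^{-1}(\mathbf K)$. The code also depends only on $(b,w)$, so $\mathbf K$ is partitioned into classes. Their inverse images are the classes of $\Sigma$.

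**LEMMA 2.1** *Let $(\bar b,\bar w)\in\mathbf K$ have the code $(J,\mathcal I)$. Near this point its class is given by the conditions*
$$b_i=0\quad(i\in J),\qquad (w_i)_{i\in\{0\}\cup I}\ \text{is linearly dependent}\quad(I\in\mathcal I).\tag{1}$$

**PROOF.** The conditions are clearly necessary. Suppose that they hold at a nearby point. Then this point is feasible, its active set is $J$, and MFCQ holds. For $I\in\mathcal I$ the vectors $w_i$, $i\in I$, are still independent. Hence $w_0$ is a combination of them, and the coefficients are positive by continuity. So $I$ still belongs to the code.

Suppose that some $I'\notin\mathcal I$ belongs to the code along a sequence of such points tending to $(\bar b,\bar w)$. The corresponding multipliers are bounded, as one sees by multiplying KKT with the vector $\xi$ from MFCQ. A limit point is a multiplier at $(\bar b,\bar w)$ with support in $I'$. Thus $I'$ properly contains some $I\in\mathcal I$, which contradicts the minimality of $I'$. ∎

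A *circuit* of a vector configuration is a minimal linearly dependent subfamily. It is *positive* if its linear relation can be written with positive coefficients. The positive circuits are the minimal supports of nonzero nonnegative relations.

**DEFINITION 2.1** *For $\bar v\in(\mathbb R^r)^m$, let $\mathcal R(\bar v)$ be the germ at $\bar v$ of the set of all $v$ in which every positive circuit of $\bar v$ remains linearly dependent.*

**DEFINITION 2.2** *Let $D\ge2$. A germ in a manifold is a $D$-fold crossing of codimension $c$ if it is a union of $D$ smooth submanifolds of codimension $c-1$, the sheets, any two of which intersect exactly in one and the same submanifold of codimension $c$, the axis.*

Inverse images under submersions preserve this property, with the same $D$ and $c$. From now on, *generic* means outside a finite union of proper algebraic subsets of the space of choices.

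**LEMMA 2.2 (Stability Lemma)** *Let $\bar v\in(\mathbb R^r)^m$ span $\mathbb R^r$, and let $\mathcal R(\bar v)$ be a $D$-fold crossing of codimension $c$. Then a class with a $D$-fold point occurs stably for all $n\ge r+1$ and $p\ge m+c$.*

**PROOF.** Two operations on $\bar v$ preserve $D$ and $c$.

The first replaces each $\bar v_i$ by $(\bar v_i,1)\in\mathbb R^{r+1}$ and appends the vector $(0,-1)$. The new positive circuits are the old ones with the index $m+1$ added. The new germ is the inverse image of the old one under the submersion that projects the first $m$ vectors to $\mathbb R^r\times\{0\}$ along the last vector.

The second appends a generic vector. All circuits containing it have $r+1$ elements and impose no condition.

Using the first operation and then the second, we may assume $r=n-1$ and $m+c=n+p$.

Put $\bar w_0:=(0,1)$ and $\bar w_i:=(\bar v_i,1)$. Since $\mathcal R(\bar v)$ is not a full neighbourhood, $\bar v$ has a positive circuit. Therefore $(0,\bar w)\in\mathbf K$, and $\bar w_1,\dots,\bar w_m$ span $\mathbb R^n$. The minimal supports of multipliers are the positive circuits of $\bar v$. Let $\pi(w)\in(\mathbb R^r)^m$ consist of the projections of $w_1,\dots,w_m$ to $\mathbb R^r\times\{0\}$ along $w_0$. Then $\pi$ is a submersion. By Lemma 2.1, the class of $(0,\bar w)$ is locally
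$$\{0\}\times\pi^{-1}(\mathcal R(\bar v)).$$
This is a $D$-fold crossing of codimension $n+p$. Let $T$ be the tangent space of its axis.

Take the data
$$f=\|x\|^2+w_0(y)x,\qquad g_i=b_i(y)+w_i(y)x,$$
where $(b(y),w(y))$ is affine in $y$ and equals $(0,\bar w)$ at $y=0$. The $b$-component of $D_xj^1(0)$ is injective, while the $b$-component vanishes on $T$. So the image of $D_xj^1(0)$ has dimension $n$ and meets $T$ trivially. Choose the linear part of $(b(y),w(y))$ so that its image is a complement of the sum of these two spaces. Then $j^1$ meets the axis transversally, in an isolated point.

Such a transversal intersection point $z$ persists under $C^2$-small changes of the data. At $z$ the map $j^1$ is also transversal to every sheet. The inverse images of the sheets are therefore $C^1$ arcs, and near $z$ any two of them meet only in $z$. ∎

## 3. Proof of the upper bound

The conditions (1) are determinants, and their size may be large. However, the topology of a class is seen in a transversal slice of dimension at most $p$, and we are free to choose that slice. We choose it so that all determinants have low degree on it. The perturbation argument in the next proof is familiar from the theory of matrix spaces of bounded rank (cf. Flanders 1962).

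**LEMMA 3.1 (Slice Lemma)** *Let $s\ge0$ be an integer. Every linear subspace of $\mathbb R^{a\times a'}$ of codimension at most $s(s+1)/2$ has a linear complement consisting of matrices of rank at most $s$.*

**PROOF.** We first show the following claim. If $\mathcal N\subset\mathbb R^{a\times a'}$ is a subspace of dimension at most $s(s+1)/2$, there are subspaces $P\subset\mathbb R^{a'}$ and $Q\subset\mathbb R^a$ with $\dim P+\dim Q\le s$ such that
$$A\in\mathcal N,\quad AP=0,\quad A^{T}Q=0\qquad\Longrightarrow\qquad A=0.\tag{2}$$

We use induction on $s$, the case $s=0$ being trivial. Choose $u\in\mathbb R^{a'}$ such that $e:=\dim\mathcal Nu$ is maximal.

If $e\ge s$, the space $\{A\in\mathcal N\mid Au=0\}$ has dimension at most $(s-1)s/2$. Apply the induction hypothesis to it and add $u$ to $P$.

If $e<s$, put $P:=\mathbb Ru$ and $Q:=\mathcal Nu$. Choose $A_1,\dots,A_e\in\mathcal N$ such that the $A_iu$ form a basis of $Q$. Let $A\in\mathcal N$ satisfy $Au=0$, and suppose $Au'\notin Q$ for some $u'$. For small $\tau\ne0$ the vectors
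$$A_1(u+\tau u'),\ \dots,\ A_e(u+\tau u'),\quad \tau^{-1}A(u+\tau u')=Au'$$
are then independent. This contradicts the maximality of $e$. Hence the image of $A$ lies in $Q$, and (2) follows. The claim is proved.

Now let $\mathcal N$ be the orthogonal complement of the given subspace, and put $\mathcal T:=\mathbb R^a\otimes P+Q\otimes\mathbb R^{a'}$. All matrices in $\mathcal T$ have rank at most $s$. Statement (2) says that $\mathcal N\cap\mathcal T^\perp=0$. Thus $\mathcal T$ and the given subspace together span $\mathbb R^{a\times a'}$, and $\mathcal T$ contains the required complement. ∎

We use three known results.

**(F1)** Let $Z$ be a closed Whitney stratified subset of a manifold, and let a smooth map $\phi$, defined on a manifold $Y$, be transversal to all strata. Let $\phi(z)$ lie in a stratum of codimension $c$. Let $T$ be any $c$-dimensional submanifold transversal to that stratum at $\phi(z)$. Then $\phi^{-1}(Z)$ is at $z$ locally homeomorphic with $(Z\cap T)\times\mathbb R^{\dim Y-c}$. This follows from Thom's isotopy lemma; see Goresky and MacPherson 1988, Part I, or Günzel 2012, Corollaries 6, 7 and Lemma 10.

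**(F2)** A subset of $\mathbb R^c$ defined by polynomial equations of degree at most $\delta$ has Betti sum at most $\delta(2\delta-1)^{c-1}$ (Milnor 1964).

**(F3)** For given $c$ and $\delta$, the germs of such sets have finitely many topological types (Hardt 1980).

### Proof of Theorem 1.2

Let $(J,\mathcal I)$ be a code, let $U$ be the union of the members of $\mathcal I$, and let $0\le\rho\le\min\{n,|U|\}$. Put $d:=|U|-\rho$. Let $A(w)$ be the matrix with the columns $-w_0$ and $w_i$, $i\in U$. The set
$$\mathcal W:=\{(b,w)\mid b_i=0\ (i\in J),\ \operatorname{rank}A(w)=\rho\}$$
is a manifold of codimension
$$|J|+(n-\rho)(d+1)\ \ge\ |U|+n-\rho\ \ge\ n.\tag{3}$$

The map $\kappa(b,w):=\ker A(w)$ is a submersion from $\mathcal W$ to the Grassmannian of $(d+1)$-dimensional subspaces of $\mathbb R^{\{0\}\cup U}$. Let $Z_{\mathcal I}$ be the set of those subspaces which contain, for every $I\in\mathcal I$, a nonzero vector with support in $\{0\}\cup I$. This is an algebraic set. Fix a finite Whitney stratification of it.

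By Thom's jet transversality theorem, for a residual set of $C^\infty$ data the map $j^1$ is transversal to all the finitely many manifolds $\mathcal W$ and $\kappa^{-1}(S)$, where $S$ is a stratum. Take such data and a point $\bar z\in\Sigma$ with code $(J,\mathcal I)$. Let $\rho$ be the rank of $A$ at $\bar z$.

The barycentre of the vertices $\mu^I$, $I\in\mathcal I$, of the Lagrange polytope is positive on all of $U$. So the polytope has interior points in the $d$-dimensional affine space $\{\mu\in\mathbb R^U\mid\sum\mu_iw_i=w_0\}$. Consequently the vectors $(1,\mu^I)$ span $\ker A$. Along the class of $\bar z$ these vectors persist and vary continuously. Hence $A$ has rank $\rho$ on this class near $\bar z$.

Locally the class therefore lies in the manifold $Y:=(j^1)^{-1}(\mathcal W)$, and $\dim Y\le p$ by (3). By Lemma 2.1 it equals $\phi^{-1}(Z_{\mathcal I})$, where $\phi:=\kappa\circ j^1|_Y$. The map $\phi$ is transversal to the strata. In particular, the stratum $S$ containing $\phi(\bar z)$ has codimension $c\le\dim Y\le p$.

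Work in a standard chart $\mathbb R^{\rho\times(d+1)}$ of the Grassmannian. There $Z_{\mathcal I}$ is defined by the vanishing of minors. Apply Lemma 3.1 to the tangent space of $S$, with $s=\lceil\sqrt{2p}\,\rceil$. Since also $\rho\le n$, we obtain a transversal affine slice $T=\phi(\bar z)+\mathcal T$ of dimension $c$ such that all $X\in\mathcal T$ have rank at most $\delta$.

The homogeneous part of degree $e$ of a minor of $\phi(\bar z)+X$ is a linear combination of $e\times e$ minors of $X$. It vanishes on $\mathcal T$ if $e>\delta$. Thus $Z:=Z_{\mathcal I}\cap T$ is defined by equations of degree at most $\delta$, and (F1) gives the asserted product structure.

A factor $\mathbb R^j$ only shifts the degrees of the local homology. If $\phi(\bar z)$ is isolated in $Z$, then $\beta=2$. Otherwise $\beta$ is the Betti sum of the intersection of $Z$ with a small sphere around $\phi(\bar z)$. As $\delta\ge2$, (F2) gives $\beta\le(2\delta)^p$. Finally, $c$, $j$ and $\delta$ are bounded in terms of $p$, so (F3) gives the finiteness. ∎

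## 4. Proof of the lower bounds

We first describe the idea behind Theorem 1.3(ii). In a space of dimension $2k$ we define $k^2$ subspaces $C_l(t)$ depending on one real variable $t$. For small $t\ne0$, exactly $D_k$ real subspaces of dimension $k$ meet all of them nontrivially, and these solutions merge at $t=0$. A planar computation forces one part of a vector configuration to represent the family $C_l(t)$. This costs $O(k^6)$ parameters, but it is done only once. We then add $M$ subspaces, each of which chooses its own solution. Each of them costs only $k^2+k+1$ parameters.

At $t=0$ all $M$ solutions coincide, and the code must not record this coincidence. We hide it by means of one additional dimension.

By the Stability Lemma, Theorem 1.3 follows from the next proposition.

**PROPOSITION 4.1** *Let $M\ge1$ and $k\ge2$. In each of the following cases there is a configuration $\bar v\in(\mathbb R^r)^m$ spanning $\mathbb R^r$ such that $\mathcal R(\bar v)$ is a $D$-fold crossing of codimension $c$:*

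*(i) $r=3$, $D=2^M$ and $m+c=O(M)$;*

*(ii) $r=2k+1$, $D=D_k^M$ and $m+c\le(k^2+k+1)M+O(k^6)$.*

*The implied constants are absolute.*

The proof needs two preparations.

### Wronskians

Put $N:=k^2$. Let $V$ be the space of real polynomials in $\zeta$ of degree less than $2k$. Let $\mathrm{Gr}$ be the manifold of its $k$-dimensional subspaces; it has dimension $N$. For $X\in\mathrm{Gr}$ with basis $h_1,\dots,h_k$, the Wronskian
$$W_X:=\det\big(h_j^{(i-1)}\big)_{i,j=1}^k$$
is a nonzero polynomial of degree at most $N$. It is determined by $X$ up to a constant factor.

**THEOREM 4.1 (Mukhin, Tarasov and Varchenko 2009a,b)** *A real polynomial of degree $N$ with $N$ distinct real roots is, up to a factor, the Wronskian of exactly $D_k$ real subspaces $X\in\mathrm{Gr}$.*

See also Sottile 2010, formula (1.6) and Theorem 1.11. For $t$ near $0$ and $l=1,\dots,N$ define
$$P_t(\zeta):=\prod_{j=1}^N(1+jt\zeta),\qquad \lambda_l(t):=\frac{P_t'(l)}{P_t(l)}=\sum_{j=1}^N\frac{jt}{1+jlt},$$
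$$C_l(t):=\{h\in V\mid h(l)=\dots=h^{(k-2)}(l)=0,\ \ h^{(k)}(l)=\lambda_l(t)\,h^{(k-1)}(l)\}.$$
The spaces $C_l(t)$ have dimension $k$ and depend smoothly on $t$. Let $X_0\in\mathrm{Gr}$ consist of the polynomials of degree less than $k$.

**LEMMA 4.1** *(a) $X_0\cap C_l(0)$ is spanned by $u_l:=(\zeta-l)^{k-1}$.*

*(b) $C_l(0)+C_{l'}(0)=V$ for $l\ne l'$.*

*(c) For small $|t|$, the set of pairs $(t,X)$ with $X\cap C_l(t)\ne0$ for all $l$ is the union of the graphs of $D_k$ smooth maps $t\mapsto X(t)$. These maps all have the value $X_0$ at $t=0$, and they have pairwise distinct values for $t\ne0$.*

**PROOF.** Part (a) is immediate from $\lambda_l(0)=0$.

For (b), an element of $C_l(0)\cap C_{l'}(0)$ has the form $(\zeta-l)^{k-1}(\zeta-l')^{k-1}h$ with $\deg h\le1$. The two remaining conditions read
$$(k-1)h(l)+(l-l')h'=0,\qquad (k-1)h(l')+(l'-l)h'=0.$$
Their difference is $(k+1)(l-l')h'=0$. Hence $h'=0$, and then $h=0$.

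For (c), note that $W_X'$ is the determinant obtained from $W_X$ by replacing the derivatives of order $k-1$ by those of order $k$. Therefore
$$X\cap C_l(t)\ne0\iff W_X'(l)=\lambda_l(t)W_X(l).$$
Regard the right-hand sides as $N$ linear equations for a polynomial of degree at most $N$. For $t=0$ only the constants solve them. For small $|t|$ the solution space thus has dimension at most one, and it contains $P_t$. So the condition in (c) says that $W_X$ is a multiple of $P_t$.

If $X$ has a basis with degrees $d_1<\dots<d_k$, then $\deg W_X=\sum d_i-k(k-1)/2$. Hence $X_0$ is the only solution for $t=0$.

For $t\ne0$ the solutions are the spaces $\{h(t\zeta)\mid h\in Y\}$, where $Y$ runs through the $D_k$ subspaces with Wronskian $P_1$ given by Theorem 4.1. Since $P_1(0)\ne0$, each $Y$ has a basis $h_i=\zeta^i+O(\zeta^k)$, $0\le i<k$. The functions $t^{-i}h_i(t\zeta)$ are polynomial in $t$ and equal $\zeta^i$ at $t=0$. This proves (c). ∎

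### Planar computations

An *elementary system* is a finite list of equations $x+y=z$ and $xy=z$, in which each letter stands for a real unknown or for the constant $1$. Its *size* is the number of its unknowns and equations. Some unknowns may be marked as *inputs*. Note that $x+x=x$ expresses $x=0$.

Two sets or germs are called *equivalent* if there are mutually inverse bijections between them which are restrictions of smooth maps. An equivalence carries submanifolds to submanifolds of the same dimension.

As in the proofs of the universality theorem, accidental equalities between computed values have to be removed. We do this with free auxiliary unknowns, at linear cost.

**LEMMA 4.2 (Separation Lemma)** *Let $E$ be an elementary system of size $s$, with a solution $\bar x$ whose inputs are nonzero. Let $\Omega\subset\mathbb R$ be finite. There is an elementary system $E'$ of size $O(s)$, with the same inputs, such that:*

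*(a) the solution set of $E'$ is equivalent to the product of that of $E$ with some $\mathbb R^a$, by a map preserving the inputs;*

*(b) at some solution lying over $\bar x$, the unknowns of $E'$ other than the inputs have pairwise distinct values outside $\Omega$;*

*(c) neither an input nor the constant $1$ occurs as a factor in $E'$.*

**PROOF.** To each unknown $x$ of $E$, and also to $x=1$, assign three new unknowns $x',x'',x'''$, its *shares*. Replace $x$ by $x'+x''+x'''$ in all equations and expand. If $x$ is an input or $1$, add the equation $x'+x''+x'''=x$. For each quadratic monomial in the shares which occurs, introduce one unknown together with its defining equation.

Every other equation now has the form
$$t_1+\dots+t_e=t_1'+\dots+t'_{e'},\qquad 1\le e'\le e\le9 .$$
For each such equation take new unknowns $\gamma_0,\dots,\gamma_e$, and evaluate the two sums
$$\gamma_0+t_1+\gamma_1+\dots+t_e+\gamma_e,$$
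$$\gamma_e+t'_1+\gamma_{e-1}+\dots+t'_{e'}+\gamma_{e-e'}+\dots+\gamma_0$$
from left to right. Use a new unknown for each intermediate result, and one common unknown for the two totals. This defines $E'$, and (c) holds.

The solutions of $E'$ are parametrized polynomially by the solutions of $E$ and the *free* unknowns $x',x'',\gamma_i$. The inverse map is linear. This gives (a).

Fix the solution $\bar x$. Every new unknown then becomes a nonconstant polynomial in the free ones. We check that these polynomials are pairwise distinct.

The shares $x'$, $x''$, $\bar x-x'-x''$ of the various $x$ are pairwise nonproportional and have degree one. By unique factorization, distinct monomials in the shares are distinct polynomials. Each remaining unknown involves the $\gamma_i$ of exactly one equation, so it suffices to compare those belonging to the same equation.

The proper partial sums of the first sum involve $\gamma_0$ but not $\gamma_e$. Those of the second sum involve $\gamma_e$ but not $\gamma_0$. The total involves both, and $\gamma_1,\dots,\gamma_{e-1}$ involve neither. Two different partial sums of the same sum which involve the same $\gamma_i$ differ by a single term $t_i$ or $t_i'$, and this term is not the zero polynomial.

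A generic choice of the free unknowns now gives (b). ∎

Let $q_\infty,q_0,q_1,\dots,q_u$ be distinct points on a line $L$ in a real projective plane. Let $\omega$ be the projective scale on $L$ with the values $\infty,0,1$ at $q_\infty,q_0,q_1$. When the points move, $L$ and $\omega$ move with them.

**LEMMA 4.3 (Computation Lemma)** *Let $E$ be an elementary system of size $s$, with a solution $\bar x$ whose inputs are $\omega(q_2),\dots,\omega(q_u)$. Let $\Phi$ be a finite collection of points outside $L$ and of lines different from $L$. One can enlarge the family of the $q_i$ by $O(s)$ points, keeping all points distinct, such that:*

*(a) no added point lies in a member of $\Phi$, and no line through two points of the enlarged configuration contains one of the points in $\Phi$;*

*(b) the germ of those positions of the configuration in which all collinear triples remain collinear is equivalent to the germ of the triples $(q,x,\gamma)$ described as follows. Here $q$ is a collinear position of the $q_i$, $x$ is a solution of $E$ near $\bar x$ with inputs $\omega(q_2),\dots,\omega(q_u)$, and $\gamma$ is a vector of free parameters. The equivalence preserves $q$.*

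**PROOF.** Apply Lemma 4.2, where $\Omega$ contains $0$, $1$, the input values, and the finite $\omega$-values of the points in which the lines of $\Phi$ meet $L$. For each unknown of $E'$ which is not an input, add the point of $L$ with the corresponding value. All points on $L$ are then distinct.

On the complement of $L$ choose affine coordinates in which $\omega$ is the slope. They can be chosen to depend smoothly on $q_\infty,q_0,q_1$. To each equation of $E'$ attach a quadrangle:

| equation | vertices | slopes of the six sides |
|---|---|---|
| $x+y=z$ | $(0,0),\ (1,0),\ (0,-x),\ (1,y)$ | $0,\ \infty,\ x,\ \infty,\ y,\ x+y$ |
| $xy=z$ | $(0,0),\ (1,1),\ (1,x),\ (1-1/y,0)$ | $1,\ x,\ \infty,\ 0,\ y,\ xy$ |

All summands in $E'$ are nonzero, and all factors differ from $0$ and $1$. So no three vertices of a quadrangle are collinear. The first slope belongs to the side joining the first two vertices. The next two slopes determine the third vertex, and the following two determine the fourth. Thus the first five slopes determine the quadrangle up to translation and dilation, and they determine the sixth slope.

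Translate each quadrangle by its own generic vector and add its vertices to the configuration. This step is a form of the Uncoupling Lemma of Günzel, Hirabayashi and Jongen 1994. Now (a) holds. The collinear triples are those on $L$, and those consisting of two vertices of one quadrangle and the point of $L$ given by the slope of their side.

In a nearby position these triples remain collinear exactly if the points of $L$ stay on a line, their values solve $E'$, and each quadrangle is a translated and dilated copy of the one in the table. Each quadrangle contributes three free parameters. Together with Lemma 4.2(a), this gives (b). ∎

### Proof of Proposition 4.1

In both parts we adjoin to certain vectors their negatives. This is Lawrence's construction (cf. Ziegler 1995, Section 6.6). A pair $a,-a$ is a positive circuit, and a circuit consisting of such doubled vectors becomes positive after a suitable choice of signs.

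**Part (i).** Apply Lemma 4.3, without inputs and with $\Phi=\emptyset$, to the system
$$t\cdot t=z,\qquad x_\nu\cdot x_\nu=z\quad(\nu=1,\dots,M)$$
and its zero solution. The solution set consists of the $2^M$ smooth arcs $x_\nu=\pm t$, $z=t^2$, any two of which meet only at the origin.

Represent the $O(M)$ points by vectors in $\mathbb R^3$, and let $\bar v$ consist of these vectors and their negatives. Then $\mathcal R(\bar v)$ is defined by the conditions that the pairs remain dependent and the collinear triples remain collinear. By Lemma 4.3(b) it is equivalent to the product of the union of the arcs with a manifold. Hence it is a $2^M$-fold crossing, of codimension $c\le3m$.

**Part (ii).** Put $r:=2k+1$ and identify $\mathbb R^r$ with $V\oplus\mathbb R$. Call a circuit *short* if it has at most $r$ elements. Only short circuits impose conditions in Definition 2.1.

*Step 1. The subspaces.* Choose generic vectors $a_1,\dots,a_M\in\mathbb R^r$ and put
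$$\hat X_\nu:=X_0\oplus\mathbb Ra_\nu .$$
Then $\hat X_\nu\cap V=X_0$. By Lemma 4.1(a), the sum $\hat X_\nu+C_l(0)$ is a hyperplane. By genericity it contains no other $\hat X_{\nu'}$. By Lemma 4.1(b) it contains no other $C_{l'}(0)$.

Let $\varphi$ be a linear form on $\mathbb R^r$ whose restriction to $V$ is the coefficient of $\zeta^{k-1}$. Then $\varphi(u_l)=1$ for all $l$. Each $\hat X_\nu$ has a basis on which $\varphi$ is positive and in which all $u_l$ have positive coordinates: take the vertices of a large simplex in $\hat X_\nu\cap\{\varphi=1\}$. These two conditions on a basis are open.

We choose the following three families generically:

- $\mathcal B$ consists of one such basis for each $\hat X_\nu$;
- $\mathcal C$ consists of one basis for each $C_l(0)$;
- $\mathcal E$ is a basis $e_0,\dots,e_{r-1}$ of $\mathbb R^r$.

By the theorem of Rado 1942, generic vectors $v_i$ taken from subspaces $U_i$ are independent if and only if $\dim\sum_{i\in S}U_i\ge|S|$ for all index sets $S$. A circuit $S$ therefore satisfies $\dim\sum_{i\in S}U_i=|S|-1$. For a short circuit this sum is a proper subspace of $\mathbb R^r$.

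Consequently no short circuit meets $\mathcal E$. A circuit inside $\mathcal C$ uses at least two of the $C_l(0)$, so the sum is $V$. If a short circuit meets both $\mathcal B$ and $\mathcal C$, the sum is one of the hyperplanes $\hat X_\nu+C_l(0)$. The short circuits of $\mathcal B\cup\mathcal C\cup\mathcal E$ are thus of the following types:

- **(S1)** circuits contained in $\mathcal B$;
- **(S2)** circuits consisting of $r$ vectors of $\mathcal C$;
- **(S3)** the union of the basis of some $\hat X_\nu$ and the basis of some $C_l(0)$.

Every union as in (S3) is dependent, so by this list it is a circuit. Its relation equates the two expansions of $u_l$. Hence its coefficients on $\mathcal B$ have equal signs. In type (S1) both signs occur, because $\varphi>0$ on $\mathcal B$.

*Step 2. Reading coordinates.* Consider the hyperplanes
$$H_\infty:=\operatorname{span}\{e_1,\dots,e_{r-1}\},\qquad H_{h,i}:=\operatorname{span}\big(\{h\}\cup\{e_j\mid j\ne0,i\}\big),$$
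where $h\in\mathcal C$ and $1\le i<r$. By Step 1, each of them contains no vectors of $\mathcal B\cup\mathcal C\cup\mathcal E$ other than its $r-1$ defining ones. In particular they are pairwise distinct.

Let $\mathcal F$ be the finite family of all proper subspaces spanned by vectors of $\mathcal B\cup\mathcal C\cup\mathcal E$. Choose generic subspaces $L\subset\Pi$ of dimensions $2$ and $3$, and view them as a line in a projective plane. Every member of $\mathcal F$ meets $L$ and $\Pi$ in the least possible dimension. Distinct hyperplanes of $\mathcal F$ meet $L$ in distinct points.

Put $q_\infty:=L\cap H_\infty$ and $q_{h,i}:=L\cap H_{h,i}$. Let two of the $q_{h,i}$ serve as $q_0$ and $q_1$. This defines the scale $\omega$. Put
$$\hat h:=\big(1,\omega(q_{h,1}),\dots,\omega(q_{h,r-1})\big).$$

These definitions also make sense for all nearby positions of $\mathcal C$, $\mathcal E$ and $L$. Let $\xi_0,\dots,\xi_{r-1}$ be the coordinates with respect to $\mathcal E$. On $L$ the quotient $\xi_i/\xi_0$ is a projective scale. It has the value $\infty$ at $q_\infty$ and the value $\xi_i(h)/\xi_0(h)$ at $q_{h,i}$. Thus $\omega=\alpha_i\xi_i/\xi_0+\alpha_i'$ on $L$, with $\alpha_i\ne0$. It follows that
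$$\hat h=\frac{\Lambda h}{\xi_0(h)},\qquad\Lambda:=\big(\xi_0,\ \alpha_1\xi_1+\alpha_1'\xi_0,\ \dots,\ \alpha_{r-1}\xi_{r-1}+\alpha'_{r-1}\xi_0\big).\tag{4}$$
The invertible linear map $\Lambda$ is the same for all $h\in\mathcal C$, and it depends smoothly on $(\mathcal C,\mathcal E,L)$.

*Step 3. The computation.* Take as unknowns a number $t$ and an $r\times r$ matrix $G$. Impose the conditions
$$G\hat h\in C_l(t)\qquad\text{for all }l\text{ and all }h\text{ in the }l\text{-th basis in }\mathcal C.\tag{5}$$
By (4), they hold in the initial position for $t=0$ and $G=\Lambda^{-1}$.

We write (5) as an elementary system $E$ whose inputs are the numbers $\omega(q_{h,i})$ other than $0$ and $1$. The derivatives $h^{(i)}(l)$, $i\le k$, are linear forms on $V$ with coefficients $j(j-1)\cdots(j-i+1)\,l^{j-i}$. These coefficients and the numbers $\lambda_l(t)$ are computed with $O(k^4)$ equations in total. For each of the $k^3$ vectors $h$, computing $G\hat h$ and testing (5) takes $O(k^2)$ equations. So $E$ has size $O(k^5)$. Near the initial solution, each auxiliary unknown is a smooth function of $G$, $t$ and the inputs.

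Let $\Phi$ consist of the nonzero intersections of $\Pi$ with members of $\mathcal F$. These are points outside $L$ and lines different from $L$. Apply Lemma 4.3 to $E$ and $\Phi$. Let $\mathcal Q$ be a family of vectors representing the points of the resulting planar configuration, including $q_\infty$ and the $q_{h,i}$. Put
$$\mathcal A:=\mathcal C\cup\mathcal E\cup\mathcal Q,\qquad \bar v:=\mathcal B\cup\mathcal A\cup(-\mathcal A).$$
Then $\bar v$ spans $\mathbb R^r$, and $|\mathcal A|=O(k^5)$ independently of $M$.

*Step 4. The positive circuits.* We claim that, besides (S1)–(S3), the short circuits of $\mathcal B\cup\mathcal A$ are:

- **(S4)** the circuits contained in $\mathcal Q$;
- **(S5)** the vector representing $q_\infty$ or $q_{h,i}$, together with the $r-1$ defining vectors of its hyperplane.

The circuits (S4) have at most $4$ elements, so they are short. The sets (S5) are circuits, because $L$ meets no member of $\mathcal F$ of dimension at most $r-2$.

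Now consider a short circuit which meets both $\mathcal Q$ and $\mathcal B\cup\mathcal C\cup\mathcal E$. Its two parts span subspaces $F'\subset\Pi$ and $F\in\mathcal F$ with
$$F\cap F'\ne0,\qquad\dim F+\dim F'\le r.$$

- If $\dim F'=3$, then $\dim F\le r-3$ and $F\cap\Pi=0$, a contradiction.
- If $\dim F'=2$, then $F\cap\Pi$ is a point in $\Phi$ lying on a line through two points of the planar configuration. This contradicts Lemma 4.3(a).
- If $\dim F'=1$, then by Lemma 4.3(a) the point $F'$ is $q_\infty$ or some $q_{h,i}$. Since $F$ meets $L$ in this point, $F$ is the corresponding hyperplane $H_\infty$ or $H_{h,i}$. The circuit is of type (S5).

This proves the claim.

A positive circuit of $\bar v$ is either a pair $a,-a$ or a signed copy of a circuit of $\mathcal B\cup\mathcal A$. A circuit of $\mathcal B\cup\mathcal A$ has a positive signed copy exactly if its coefficients on $\mathcal B$ have equal signs. By Step 1 this excludes type (S1) and no other type. Therefore $\mathcal R(\bar v)$ is defined by the requirement that the pairs $a,-a$ and the circuits (S2)–(S5) remain dependent.

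*Step 5. The germ $\mathcal R(\bar v)$.* Let $\mathcal M$ be the germ of those positions of $\mathcal A$ in which (S4) and (S5) remain dependent. Condition (S4) says that $\mathcal Q$ still spans a $3$-dimensional space $\Pi$ and keeps its collinear triples. Condition (S5) says that $q_\infty$ and the $q_{h,i}$ are still given by the formulas of Step 2.

Identify the moved $\Pi$ with the initial one by projection along a fixed complement. By Lemma 4.3(b), $\mathcal M$ is equivalent to the germ of all tuples
$$(\mathcal C,\ \mathcal E,\ L\subset\Pi,\ G,\ t,\ \gamma)$$
satisfying (5). Here the free parameters $\gamma$ include the lengths of the vectors in $\mathcal Q$.

Replace the coordinate $G$ by $\Theta:=G\Lambda$, which is close to the identity. By (4), condition (5) becomes $\Theta h\in C_l(t)$. So we may choose $\Theta$, $t$, $\mathcal E$, $L\subset\Pi$ and $\gamma$ freely, and then choose the $l$-th basis in $\mathcal C$ freely in $\Theta^{-1}C_l(t)$. Hence $\mathcal M$ is a smooth manifold, $\Theta$ is a smooth function on it, and $t:\mathcal M\to\mathbb R$ is a submersion. The circuits (S2) remain dependent on $\mathcal M$, since $\mathcal C$ lies in the hyperplane $\Theta^{-1}V$.

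Let $\mathcal M'$ consist of all positions of $\bar v$ in which $\mathcal A$ lies in $\mathcal M$ and the pairs $a,-a$ remain dependent, with no condition on $\mathcal B$. This is a manifold of codimension at most $2r|\mathcal A|$. On it define
$$\psi:=(t,X_1,\dots,X_M):\ \mathcal M'\to\mathbb R\times\mathrm{Gr}^M,\qquad X_\nu:=\Theta\hat X_\nu\cap V,$$
where $\hat X_\nu$ now denotes the span of the moved $\nu$-th basis in $\mathcal B$. The spaces $\Theta\hat X_\nu$ are transversal to $V$ and can be moved freely while $\mathcal A$ is kept fixed. So $\psi$ is a submersion.

The circuit (S3) belonging to $\nu$ and $l$ remains dependent exactly if $X_\nu\cap C_l(t)\ne0$. Thus $\mathcal R(\bar v)=\psi^{-1}(\Gamma)$, where
$$\Gamma:=\{(t,X_1,\dots,X_M)\mid X_\nu\cap C_l(t)\ne0\text{ for all }\nu,l\}.$$
By Lemma 4.1(c), $\Gamma$ is a union of $D_k^M$ smooth arcs, any two of which meet only in $(0,X_0,\dots,X_0)$. So $\Gamma$ is a $D_k^M$-fold crossing of codimension $1+Mk^2$. Hence $\mathcal R(\bar v)$ is a $D_k^M$-fold crossing with
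$$c\le1+Mk^2+2r|\mathcal A|,\qquad m=M(k+1)+2|\mathcal A|.$$
Since $r|\mathcal A|=O(k^6)$, the proposition follows. ∎

### Proof of Theorem 1.1

The residual set in Theorem 1.2 meets every nonempty $C^2$-open set of data. This gives the upper bound.

The $k^2$ numbers $i+j-1$ in the definition of $D_k$ have arithmetic mean $k$. Therefore
$$D_k\ \ge\ (k^2)!\,/\,k^{k^2}\ \ge\ (k/e)^{k^2}.$$
We have $(k+1)/(k^2+k+1)\le1/k$ and $(k/e)^{1/k}\le\exp(e^{-2})<1.15$. For $k\ge3$ it follows that
$$D_k^{1/(k^2+k+1)}\ \ge\ (k/e)^{1-1/k}\ \ge\ 2k/7.$$

Let $10\le n'\le n$. Put $k:=\lfloor n'/2\rfloor-1$, so that $2k\ge n'-3$, and put $M:=\lfloor(p-Kk^6)/(k^2+k+1)\rfloor$. Then $(k^2+k+1)M\ge p-K(n')^6$. If $M\ge1$, Theorem 1.3(ii) gives
$$B(n,p)\ \ge\ \Big(\frac{n'-3}{7}\Big)^{p-K(n')^6}.\tag{6}$$
If $M\le0$, the exponent is not positive and (6) is trivial. The case $n'=n$ is the last assertion of the theorem.

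Finally put $n_0:=\min\{n,p\}$. If $n_0$ exceeds a suitable absolute constant, then (6) with $n':=\lfloor(n_0/(2K))^{1/6}\rfloor$ gives
$$B(n,p)\ \ge\ \big((n'-3)/7\big)^{p/2}\ \ge\ n_0^{\,p/13}.$$
For the remaining, bounded values of $n_0$, Theorem 1.3(i) and Example 1.1 give $B(n,p)\ge2\cdot2^{\lfloor p/K\rfloor}\ge2^{p/K}$. Both cases together yield the constant $\varepsilon$. ∎

**REMARK 4.1** *The order of $\log B(n,p)$ is determined above, but the constants are not. We do not know whether $\log\max_nB(n,p)/(p\log p)$ converges as $p\to\infty$; its accumulation points lie in $[1/6,1/2]$. The number $1/6$ reflects the cost $O(k^6)$ of the planar computation, which we have not tried to minimize.*

## References

CARTWRIGHT D. (2015) Lifting Matroid Divisors on Tropical Curves, arXiv:1502.03759.

COREY D. AND LUBER D. (2023) Singular Matroid Realization Spaces, arXiv:2307.11915.

FLANDERS H. (1962) On Spaces of Linear Transformations with Bounded Rank, *J. London Math. Soc.*, Vol. **37**, pp. 10–16.

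GAUVIN J. (1977) A Necessary and Sufficient Regularity Condition to have Bounded Multipliers in Nonconvex Programming, *Mathematical Programming*, Vol. **12**, pp. 136–138.

GORESKY M. AND MACPHERSON R. (1988) Stratified Morse Theory, Springer-Verlag.

GÜNZEL H. (1996) The Universal Partition Theorem for Oriented Matroids, *Discrete Comput. Geom.*, Vol. **15**, pp. 121–145.

GÜNZEL H. (2012) Stationary Point Sets: Convex Quadratic Optimization is Universal in Nonlinear Optimization, arXiv:1210.6817.

GÜNZEL H., HIRABAYASHI R. AND JONGEN H.TH. (1994) Multiparametric Optimization: on Stable Singularities Occuring in Combinatorial Partition Codes, *Control and Cybernetics*, Vol. **23**, No. 1/2.

HARDT R. (1980) Semi-Algebraic Local-Triviality in Semi-Algebraic Mappings, *Amer. J. Math.*, Vol. **102**, pp. 291–302.

HIRSCH M.W. (1976) Differential Topology, Springer-Verlag.

LEE S.H. AND VAKIL R. (2012) Mnëv–Sturmfels Universality for Schemes, arXiv:1202.3934.

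MILNOR J. (1964) On the Betti Numbers of Real Varieties, *Proc. Amer. Math. Soc.*, Vol. **15**, pp. 275–280.

MNËV N.E. (1988) The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties, *Topology and Geometry – Rohlin Seminar*, Lecture Notes in Math. **1346**, pp. 527–543.

MUKHIN E., TARASOV V. AND VARCHENKO A. (2009a) The B. and M. Shapiro Conjecture in Real Algebraic Geometry and the Bethe Ansatz, *Ann. of Math.*, Vol. **170**, pp. 863–881.

MUKHIN E., TARASOV V. AND VARCHENKO A. (2009b) Schubert Calculus and Representations of the General Linear Group, *J. Amer. Math. Soc.*, Vol. **22**, pp. 909–940.

PUKHLIKOV A.V. (2012) On the Multiplicity of Solutions of a System of Algebraic Equations, arXiv:1205.1995.

RADO R. (1942) A Theorem on Independence Relations, *Quart. J. Math.*, Vol. **13**, pp. 83–89.

RASTANAWI L., SINN R. AND ZIEGLER G.M. (2020) On the Dimensions of the Realization Spaces of Polytopes, arXiv:2007.00645.

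RICHTER-GEBERT J. (1995) Mnëv's Universality Theorem Revisited, *Sém. Lothar. Combin.*, Vol. **34**.

SOTTILE F. (2010) Frontiers of Reality in Schubert Calculus, *Bull. Amer. Math. Soc.*, Vol. **47**, pp. 31–71; arXiv:0907.1847.

STRASSEN V. (1973) Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten, *Numer. Math.*, Vol. **20**, pp. 238–251.

ZIEGLER G.M. (1995) Lectures on Polytopes, Springer-Verlag.
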